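\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{On the Optimal Zero-Delay Mappings for the Gaussian Wyner--Ziv Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unit variance Gaussian sample is sent over one use of a Gaussian channel to a decoder that holds jointly Gaussian side information with correlation $0<\rho<1$. We determine the minimum mean square error, up to a factor that tends to one uniformly in $\rho$, as the channel signal-to-noise ratio (CSNR) $P$ grows. The answer is governed by the single parameter $d=\sqrt{8(1-\rho^2)\log P}/\rho$. When $d$ has a finite limit, it is asymptotically optimal to reduce the source modulo $d$ and apply a specific compander. When this limit is also positive, the magnitude of every asymptotically optimal encoder converges to that of this periodic mapping. When $d\to\infty$, in particular for fixed $\rho$, linear coding is asymptotically optimal. When $d\to0$, the best code of any fixed block length $n$ exceeds the Shannon limit by a factor asymptotic to $C_n\log P$, where $C_n$ is an explicit function of the sphere packing density of $\R^n$ and $C_1=6/\pi^2$. At finite CSNR we show that no nonzero minimizer of the scalar Lagrangian cost has asymptotic slopes at both ends of the real line. Hence none is a sawtooth, a uniform hybrid digital-analog mapping, or a mapping with finitely many affine pieces. Linear coding is strictly suboptimal at every positive power.
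\end{abstract}

\begin{IEEEkeywords}
Joint source-channel coding, analog mappings, side information, companding, sphere packing.
\end{IEEEkeywords}

\section{Introduction}

Two classical facts make Gaussian sources special. Over a Gaussian channel, scaling each sample is as good as any code \cite{goblick}. With long codes, Gaussian side information at the decoder is as useful as side information at both ends \cite{wz,svz}. The two advantages cannot be had together. A zero-delay encoder that does not see the side information faces a nonconvex functional optimization problem, and the Shannon limit no longer describes its performance.

Akyol, Viswanatha, Rose and Ramstad \cite{avrr} derived necessary conditions for this problem and imposed them numerically. They obtained many-to-one encoders that resemble digital binning, and they left open whether the optimal mappings have a structure. Several structures have been proposed. These include the modulo-lattice modulation of Kochman and Zamir \cite{kz}, the sawtooth mappings of Karlsson and Skoglund \cite{ks}, and the hybrid digital-analog mappings of Chen and Tuncel \cite{ct}. Deterministic annealing gives further numerical gains \cite{mar}. Such designs beat linear coding in examples, but the optimal distortion has remained unknown (see, e.g., \cite{lk}). Lower bounds that improve on Shannon's have been obtained for related problems by generalized data processing \cite{ilzf,tz,rm}. For the digital problem of high-resolution quantization with side information, a periodic solution was conjectured in \cite{chen}.

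In this paper, we solve the scalar Gaussian problem to leading order at high CSNR, uniformly in the correlation and with no restriction on the mappings. The solution depends on a length $d$, which is the smallest distance between two source values that the side information resolves with error probability about $1/P$. The minimum distortion is asymptotic to $\Psi(d)/P$, where $\Psi$ is obtained from a one-dimensional contraction mapping. If $d$ has a finite limit, a sawtooth of period $d$ with \emph{curved} teeth attains it. If the limit is also positive, the magnitude of an asymptotically optimal encoder is asymptotically unique. If $d\to0$, the teeth are quantile functions of the semicircle law.

The same method applies to any fixed block length $n$ in the two extreme regimes. If $d\to\infty$, the side information has no effect on the leading term. If $d\to0$, the loss against the Shannon limit is asymptotic to $C_n\log P$, and finding $C_n$ is equivalent to solving the sphere packing problem in $\R^n$.

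The last part of the paper concerns exact optimality at finite CSNR, in the Lagrangian formulation of \cite{avrr}. There the answer to the structure question is negative for all the scalar families above. A nonzero optimal encoder grows at most linearly, but $g(x)/x$ fails to converge in at least one tail. The same argument shows that linear coding is never optimal under a power constraint, and that zero-delay codes attain the slope of the Shannon limit at zero power.

The closest earlier work is \cite{kz}. It analyzes modulo schemes in finite dimension, gives a companded scalar scheme for the dirty-paper channel, and notes the difficulty caused at high CSNR by the need for a vanishing error probability. Our main contribution is a converse for arbitrary mappings that is tight enough to identify the optimal one. It starts from the two-point bound of estimation theory \cite{zz}. The analysis of companders goes back to Bennett \cite{bennett}. The finite-CSNR argument uses flash signaling \cite{verdu}. It is also related to work on Witsenhausen's problem, where existence was proved by relaxation in \cite{wv} and asymptotic slopes were studied in \cite{wits}.

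Section II formulates the problem. Section III proves the general lower bound. Section IV derives the optimal zero-delay mappings at high CSNR, and Section V treats block codes. Section VI concerns finite CSNR, and Section VII lists open problems.

\section{Problem Formulation}

\subsection{Preliminaries and Problem Definitions}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Q$ is the standard Gaussian tail function. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$.

Let $X,W,Z$ be independent standard Gaussian vectors in $\R^n$, and let $f_\ell$ denote the density of $X/\ell$. The decoder observes the channel output and the side information,
\begin{equation}
\hat Y=g(X)+Z,\qquad S=\sqrt q\,X+W,\qquad q=\frac{\rho^2}{1-\rho^2}>0 .
\end{equation}
A code is a pair of Borel mappings $g,h$. Its distortion is
\begin{equation}
D=\frac1n\,\E\|X-h(\hat Y,S)\|^2 .
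\end{equation}
We write $D_n(P,q)$ for the infimum of $D$ subject to $\E\|g(X)\|^2\le nP$. The zero-delay problem is the case $n=1$.

\subsection{Asymptotic Bounds}

The optimal performance theoretically attainable (OPTA) \cite{svz,avrr} and linear coding give
\begin{equation}\label{opta}
D_{OPTA}=\frac1{(1+q)(1+P)}\le D_n(P,q)\le\frac1{1+q+P}=D_{lin}.
\end{equation}
In Sections III--V, $n$ is fixed, and limits are taken along sequences of pairs $(P,q)$ with $P\to\infty$. All codes there satisfy the power constraint. We put
\begin{equation}
L=\sqrt{8\log P},\qquad d=\frac L{\sqrt q},\qquad d'=\frac{L-1}{\sqrt q}.
\end{equation}
Note that $d'/d\to1$ and $S/L=X/d+W/L$.

\section{A Lower Bound for Arbitrary Mappings}

\subsection{Source Points That Share a Channel Output}

Fix a decoder $h$ and a scale $0<\ell\le d$. The normalized error at the source point $\ell u$ and the channel output $y$ is
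\begin{equation}
e_y(u)=\frac P{\ell^2}\,\E\|\ell u-h(y,\sqrt q\,\ell u+W)\|^2 .
\end{equation}
Let $\mathcal G_y=\{u:e_y(u)\le L\}$. Whatever the decoder, this set consists of small clusters that are far apart.

\begin{lemma}\label{cluster}
For large $P$, each $\mathcal G_y$ is a countable disjoint union of Borel sets, called clusters, of diameter $O(\sqrt{L/P})$. Points of different clusters are at distance at least $d'/\ell$. For every cluster $\mathcal C$ and every $s>0$,
\begin{equation}\label{cl}
\int_{\mathcal C}\exp\Big(-\frac{e_y(u)}{2s}\Big)\,\mathrm du\le(1+o(1))\Big(\frac{2\pi s}P\Big)^{n/2}.
\end{equation}
The error terms, and the required size of $P$, do not depend on $q,\ell,h,y,\mathcal C$ or $s$.
\end{lemma}

\begin{IEEEproof}
Take $u,u'$ and let $t=\sqrt q\,\ell\|u-u'\|$. The minimum of the two conditional densities of $S$ has integral $2Q(t/2)$. Also $\|x-z\|^2+\|x'-z\|^2\ge\|x-x'\|^2/2$ for all $x,x',z$. Hence
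\begin{equation}\label{two}
e_y(u)+e_y(u')\ge P\|u-u'\|^2Q(t/2).
\end{equation}
Since $\sqrt q\,\ell\le L$, any two points of $\mathcal G_y$ satisfy $t^2Q(t/2)\le2L^3/P$.

The function $t^2Q(t/2)$ is log-concave. It is of order $L^{-2}$ at $t=1/L$ and of order $L\exp(L/4)/P$ at $t=L-1$. Both values exceed $2L^3/P$ for large $P$. So two points of $\mathcal G_y$ have either $t<1/L$ or $t>L-1$. It follows that $t<1/L$ is an equivalence relation on $\mathcal G_y$. Its classes are the clusters, and $t>L-1$ is the stated separation.

Put $\chi=(2Q(1/(2L)))^{-1/2}$, which tends to $1$. By (\ref{two}), the set $\mathcal C\cap\{e_y\le a\}$ has diameter at most $2\chi\sqrt{a/P}$. Taking $a=L$ bounds the diameter of $\mathcal C$. By the isodiametric inequality, the volume of this set is at most that of the ball $\{P\|u\|^2/\chi^2\le a\}$. Integration over the level sets gives (\ref{cl}) with the factor $\chi^n$.
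\end{IEEEproof}

\subsection{The Lower Bound}

The bound involves two test functions, one on the source space and one on the channel space.

\begin{lemma}\label{conv}
Consider a sequence of codes and of scales $0<\ell\le d$ for which $PD/\ell^2$ is bounded. Put $U=X/\ell$ and $V=g(X)/\sqrt P$. Let $\alpha:\R^n\to(0,\infty)$ vary along the sequence so that $\log\alpha$ is uniformly bounded and uniformly Lipschitz. Let $\beta:\R^n\to[0,\infty)$ be fixed, bounded and uniformly continuous, with $\beta^{1+n/2}$ integrable. Define
\begin{equation}
\Lambda=\sup\Big\{\sum_{u\in A}f_\ell(u)\,\alpha(u)^{1+n/2}:\ A\text{ is }(d'/\ell)\text{-separated}\Big\}.
\end{equation}
Then
\begin{equation}\label{main}
\frac{nPD}{\ell^2}\ge(n+2)\,\E\{\alpha(U)\beta(V)\}-(2+o(1))\,\Lambda\int\beta^{1+n/2}-o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $e=e_{\hat Y}(U)$ and $s=\alpha(U)\beta(\hat Y/\sqrt P)$. Since $W$ is independent of $(U,\hat Y)$, we have $\E e=nPD/\ell^2$. By Markov's inequality, the event $\mathcal E=\{U\in\mathcal G_{\hat Y}\}$ has probability $1-O(1/L)$.

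The inequality $\exp(t)\ge1+t$ gives
\begin{equation}\label{pt}
e\ge s(\|Z\|^2+2)-2s\exp\Big(\frac{\|Z\|^2}2-\frac e{2s}\Big),
\end{equation}
where the right side is read as zero if $s=0$. We take expectations of (\ref{pt}) over $\mathcal E$ and use $e\ge0$ elsewhere.

The variable $s$ is bounded, $\beta$ is uniformly continuous, and $Z$ is independent of $(U,V)$. The first term therefore contributes $(n+2)\E\{\alpha(U)\beta(V)\}+o(1)$.

The joint density of $(U,\hat Y)$ is $f_\ell(u)(2\pi)^{-n/2}\exp(-\|y-g(\ell u)\|^2/2)$. So the encoder cancels from the second term, whose expectation over $\mathcal E$ is
\begin{equation}\label{second}
2(2\pi)^{-n/2}\int\!\!\int_{\mathcal G_y}f_\ell(u)\,s\,\exp\Big(-\frac{e_y(u)}{2s}\Big)\,\mathrm du\,\mathrm dy,
\qquad s=\alpha(u)\beta(y/\sqrt P).
\end{equation}
Fix $y$. In each cluster $\mathcal C$ choose $u_{\mathcal C}$ with $f_\ell(u_{\mathcal C})\ge(1-1/L)\sup_{\mathcal C}f_\ell$. On $\mathcal C$ we have $\alpha\le(1+o(1))\alpha(u_{\mathcal C})$, and the integrand is increasing in $s$. By Lemma \ref{cluster}, the inner integral is at most
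\[
(1+o(1))\Big(\frac{2\pi}P\Big)^{n/2}\beta(y/\sqrt P)^{1+n/2}\sum_{\mathcal C}f_\ell(u_{\mathcal C})\alpha(u_{\mathcal C})^{1+n/2},
\]
and the sum is at most $\Lambda$. Substituting $y=\sqrt P\,v$ in (\ref{second}) completes the proof.
\end{IEEEproof}

A first choice of test functions settles the regime of weak side information.

\begin{cor}\label{weak}
If $d\to\infty$, in particular if $\rho$ is fixed, then $PD_n(P,q)\to1$.
\end{cor}

\begin{IEEEproof}
The upper bound is (\ref{opta}). For the lower bound, fix $T>0$ and take $\ell=1$,
\[
\alpha(u)=\exp\frac{\min(\|u\|^2,T)}{n+2},\qquad\beta(v)=\exp\frac{-\|v\|^2}{n+2}.
\]
The function $f_1\alpha^{1+n/2}$ is at most $(2\pi)^{-n/2}$ and has Gaussian tails. A $d'$-separated set has at most one point of norm below $d'/2$. Hence $\Lambda\le(2\pi)^{-n/2}+o(1)$, while $\int\beta^{1+n/2}=(2\pi)^{n/2}$. Moreover,
\[
(n+2)\alpha(U)\beta(V)\ge n+2+\min(\|X\|^2,T)-\|V\|^2 .
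\]
Since $\E\|V\|^2\le n$, (\ref{main}) gives $\liminf nPD\ge\E\min(\|X\|^2,T)$. Let $T\to\infty$.
\end{IEEEproof}

\section{Optimal Zero-Delay Mappings at High CSNR}

In this section $n=1$. Let $\langle u\rangle\in[-\frac12,\frac12)$ denote $u$ modulo $1$. The density of $\langle X/d\rangle$, extended periodically, is
\begin{equation}\label{theta}
\theta_d(u)=\sum_{k\in\mathbb Z}f_d(u+k)=\prod_{j\ge1}(1-\omega^{2j})\big(1+2\omega^{2j-1}\cos2\pi u+\omega^{4j-2}\big),
\qquad\omega=\exp(-2\pi^2/d^2).
\end{equation}
The second form follows from Poisson summation and Jacobi's triple product. We set $\theta_0=1$. The product shows that $\theta_d$ is smooth, even and positive, and that $\theta_d'<0$ on $(0,\frac12)$ if $d>0$. It also shows that $d\mapsto\theta_d$ is continuous on $[0,\infty)$ in the $C^1$ norm.

\subsection{The Compander}

\begin{lemma}\label{comp}
For each $d\ge0$, there is a unique continuous odd function $\varphi=\varphi_d$ on $[-\frac12,\frac12]$, with $\varphi(u)/u$ between two positive constants, such that
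\begin{equation}\label{fix}
\varphi(u)=\int_0^u\Big(\frac{\theta_d(t)}{M(t)}\Big)^{1/3}\mathrm dt,\qquad
M(t)=\int_t^{1/2}\theta_d(z)\varphi(z)\,\mathrm dz .
\end{equation}
The quantity
\begin{equation}\label{I}
I_d=\int_{-1/2}^{1/2}\theta_d\,\varphi^2=\int_{-1/2}^{1/2}\theta_d\,(\varphi')^{-2}
\end{equation}
is positive and continuous in $d$.
\end{lemma}

\begin{IEEEproof}
The stated class of functions is complete in the metric $\sup_{u\ne0}|\log(\varphi_1(u)/\varphi_2(u))|$. For $\varphi$ in the class, $M(t)$ is comparable to $\frac12-t$ on $[0,\frac12]$. So the right side of (\ref{fix}) maps the class into itself. On $[0,\frac12]$ this map reverses order and is homogeneous of degree $-1/3$. It is therefore a contraction with factor $1/3$. It depends continuously on $d$, and so does its fixed point.

Finally, $M'=-\theta_d\varphi$, $M(\pm\frac12)=0$ and $M=\theta_d(\varphi')^{-3}$. Integration by parts gives $\int\theta_d\varphi^2=\int M\varphi'$, which is (\ref{I}).
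\end{IEEEproof}

We define the unit power compander and its distortion constant by
\begin{equation}
G_d=\varphi_d/\sqrt{I_d},\qquad\Psi(d)=d^2I_d^2 .
\end{equation}
The next lemma supplies the test function on the channel space.

\begin{lemma}\label{cert}
Fix $d\ge0$. Let $\Phi=3(\varphi')^{-2}+\varphi^2$. Let $\beta_0(v)=M(\varphi^{-1}(v))^{2/3}$ for $|v|\le\varphi(\frac12)$, and $\beta_0(v)=0$ otherwise. Both functions are continuous, $\int_{-1/2}^{1/2}\theta_d\Phi=4I_d$ and $\int\beta_0^{3/2}=I_d$. Moreover,
\begin{equation}\label{slack}
R(u,v)\triangleq3\theta_d(u)^{-2/3}\beta_0(v)+v^2-\Phi(u)\ge0 .
\end{equation}
If $d>0$, equality holds only when $|v|=|\varphi(u)|$.
\end{lemma}

\begin{IEEEproof}
Continuity and the two integrals follow from Lemma \ref{comp}. For fixed $v$, consider the even function
\[
H(u)=\theta_d^{2/3}(\Phi-v^2)=3M^{2/3}+\theta_d^{2/3}(\varphi^2-v^2).
\]
By (\ref{fix}), $(3M^{2/3})'=-2\theta_d^{2/3}\varphi\varphi'$. Hence
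\begin{equation}\label{H}
H'=(\theta_d^{2/3})'\,(\varphi^2-v^2).
\end{equation}
If $|v|\le\varphi(\frac12)$, then on $[0,\frac12]$ the function $H$ is largest where $\varphi(u)=|v|$, and its value there is $3\beta_0(v)$. This maximum is strict if $d>0$. If $|v|>\varphi(\frac12)$, then $H\le H(\frac12)<0=3\beta_0(v)$.
\end{IEEEproof}

\subsection{Periodic Mappings}

The following inequality is the reason that aperiodic binning gains nothing to leading order.

\begin{lemma}\label{sep}
For every $\ell>0$ and every $1$-separated set $A\subset\R$, we have $\sum_{u\in A}f_\ell(u)/\theta_\ell(u)\le1$.
\end{lemma}

\begin{IEEEproof}
Let $w=f_\ell/\theta_\ell$. Since $1/w(u)=\sum_k\exp(-\ell^2k^2/2)\cosh(\ell^2ku)$, the function $w$ decreases with $|u|$. List $A$ in increasing order as $(a_j)$, with $a_0$ a point nearest to zero. For $j>0$ we have $a_j\ge a_0+j$ and $a_j\ge|a_0|$, so $|a_j|\ge|a_0+j|$. By symmetry, the same conclusion holds for $j<0$. Hence $\sum_jw(a_j)\le\sum_{j\in\mathbb Z}w(a_0+j)=1$.
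\end{IEEEproof}

Next, we compute the performance of a periodic encoder.

\begin{lemma}\label{ach}
Suppose that $d\to d_0\in[0,\infty)$, and let $U_0$ have density $\theta_{d_0}$ on $[-\frac12,\frac12]$. Let $\psi$ be continuous and increasing on this interval, with $\E\psi(U_0)^2=1$. Assume that its inverse extends to a Lipschitz $C^1$ function $\eta$ on $\R$. Use the encoder $g(x)=c\sqrt P\,\psi(\langle x/d\rangle)$, where $c\to1$ makes the power equal to $P$. Then a suitable decoder achieves $PD/d^2\to\E\,\eta'(\psi(U_0))^2$.
\end{lemma}

\begin{IEEEproof}
The decoder computes $\hat u=\eta(\hat Y/(c\sqrt P))$. It takes $\hat X/d$ to be the point of $\hat u+\mathbb Z$ nearest to $S/L$. Then $(\hat X-X)/d=\xi+k$, where $\xi=\hat u-\langle X/d\rangle$ and $k$ is the integer nearest to $W/L-\xi$.

We have $|\xi|\le C|Z|/\sqrt P$ for a constant $C$. Dominated convergence gives $P\,\E\xi^2\to\E\,\eta'(\psi(U_0))^2$.

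Let $N_\pm=W\pm CLZ/\sqrt P$. These are Gaussian with variance $1+O(L^2/P)$, and $|W-L\xi|\le\max|N_\pm|$. Therefore
\[
\E k^2\le\sum_\pm\E\big\{(2N_\pm/L)^2;\ |N_\pm|\ge L/2\big\}=O\big(L^{-1}\exp(-L^2/8)\big)=o(1/P).
\]
The Cauchy--Schwarz inequality disposes of the cross term.
\end{IEEEproof}

\subsection{The Optimal Distortion and Encoder}

We can now state our main result.

\begin{theorem}\label{high}
With $d=\sqrt{8\log P/q}$,
\begin{equation}\label{law}
\lim_{P\to\infty}\ \sup_{q>0}\ \Big|\frac{P\,D_1(P,q)}{\Psi(d)}-1\Big|=0 .
\end{equation}
Along any sequence with $P\to\infty$, the following hold.
\begin{enumerate}
\item If $d\to d_0\in[0,\infty)$, the encoder $g(x)=c\sqrt P\,G_{d_0}(\langle x/d\rangle)$, with $c\to1$, achieves $D/D_1\to1$.
\item If $d\to d_0\in(0,\infty)$, every sequence of codes with $D/D_1\to1$ satisfies
\begin{equation}\label{rigid}
\E\Big(\frac{|g(X)|}{\sqrt P}-\big|G_{d_0}(\langle X/d_0\rangle)\big|\Big)^2\to0 .
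\end{equation}
\item If $d\to\infty$, then $\Psi(d)\to1$ and linear coding achieves $D/D_1\to1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that $d\to d_0<\infty$. Write $I=I_{d_0}$, and take $\varphi,\Phi,\beta_0,R$ at $d_0$. The inverse of $G_{d_0}$ has a continuous derivative that vanishes at its endpoints, so it extends by constants to a $C^1$ function. By Lemma \ref{ach} and (\ref{I}), the encoder in 1) achieves $PD/d^2\to I^2$.

For the converse, take any sequence of codes with $PD/d^2$ bounded. Apply Lemma \ref{conv} with
\[
\ell=d',\qquad\alpha=\theta_\ell^{-2/3},\qquad\beta(v)=I\beta_0(\sqrt I\,v).
\]
Lemma \ref{sep} gives $\Lambda\le1$, and Lemma \ref{cert} gives $\int\beta^{3/2}=I^2$. Since $\theta_\ell\to\theta_{d_0}$ uniformly, (\ref{slack}) yields
\[
3\,\E\{\alpha(U)\beta(V)\}=I\,\E\big\{\Phi(\langle U\rangle)-IV^2+R(\langle U\rangle,\sqrt I\,V)\big\}+o(1).
\]
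Here $\E\Phi(\langle U\rangle)\to4I$ and $\E V^2\le1$. Thus (\ref{main}) becomes
\begin{equation}\label{stab}
\frac{PD}{d^2}\ge I^2+I\,\E R(\langle U\rangle,\sqrt I\,V)-o(1).
\end{equation}
As $R\ge0$ and $I_d\to I$, we obtain $PD_1/\Psi(d)\to1$ and statement 1).

Now let $d_0>0$ and $D/D_1\to1$. Then $\E R\to0$ in (\ref{stab}). The function $R$ is continuous, is at least $v^2-\max\Phi$, and vanishes only where $|v|=|\varphi(u)|$. So for each $\epsilon>0$ there is $C_\epsilon$ with
\[
(|v|-|\varphi(u)|)^2\le\epsilon+C_\epsilon R(u,v).
\]
This proves (\ref{rigid}) with $X/\ell$ in place of $X/d_0$. The two are interchangeable because $|G_{d_0}(\langle\cdot\rangle)|$ is bounded and continuous.

Next, let $d_j\to\infty$. By what we have proved, we can choose $P_j\ge j$ so large that $|P_jD_1(P_j,q_j)-\Psi(d_j)|\le1/j$, where $q_j=8\log P_j/d_j^2$. Corollary \ref{weak} shows that $\Psi(d_j)\to1$. The same corollary and (\ref{opta}) give the rest of 3), and $PD_1/\Psi(d)\to1$ whenever $d\to\infty$.

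Every sequence has a subsequence on which $d$ converges in $[0,\infty]$. Hence (\ref{law}) follows.
\end{IEEEproof}

\subsection{Implications}

For strong side information the solution has a closed form.

\begin{cor}\label{semi}
The compander $G_0$ is given by
\begin{equation}
u=\frac1{2\pi}\int_0^{G_0(u)}\sqrt{4-v^2}\,\mathrm dv,
\end{equation}
and $I_0^2=3/(4\pi^2)$. If $P\to\infty$ and $d\to0$, then $D_1/D_{OPTA}\sim(6/\pi^2)\log P$.
\end{cor}

\begin{IEEEproof}
For $d=0$, (\ref{H}) shows that $\Phi$ is constant, so $\Phi=4I_0$. If $U_0$ is uniform, the density of $\varphi(U_0)$ at $v$ is then $1/\varphi'=\sqrt{(4I_0-v^2)/3}$. Its total mass is $2\pi I_0/\sqrt3$, which must be $1$. This determines $I_0$ and $G_0$. Finally, $d\to0$ forces $q\to\infty$, so $D_{OPTA}\sim d^2/(8P\log P)$.
\end{IEEEproof}

\begin{remark}
With straight teeth, the scheme of Lemma \ref{ach} has $PD/d^2\to1/12$ as $d\to0$. It loses the factor $\pi^2/9$, about $0.40$ dB.
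\end{remark}

\begin{remark}
The period grows as the correlation falls, in agreement with the experiments in \cite{avrr}. For fixed $\rho$, the gain over linear coding seen in those experiments must disappear as $P\to\infty$. It does so slowly: for $\rho=0.9$, the period reaches six source standard deviations only at about $83$ dB.
\end{remark}

\section{Finite Block Length and Sphere Packing}

Let $\delta_n$ be the limit, as $N\to\infty$, of $N^{-n}$ times the largest size of a $1$-separated subset of $[0,N]^n$. The sphere packing density of $\R^n$ (see, e.g., \cite{ce}) is
\[
\Delta_n=\frac{\delta_n\,\pi^{n/2}}{2^n\,\Gamma(1+n/2)} .
\]

\begin{theorem}\label{pack}
Fix $n\ge1$. If $P\to\infty$ and $q/\log P\to\infty$, that is, $d\to0$, then
\begin{equation}
\frac{D_n(P,q)}{D_{OPTA}}\sim C_n\log P,\qquad
C_n=\frac{2(n+2)}{(n+1)^2}\Big(\frac{n!}{2^n\,\Gamma(1+n/2)^2\,\Delta_n}\Big)^{2/n}.
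\end{equation}
\end{theorem}

\begin{IEEEproof}
We use the probability density
\[
p(v)=\frac{n!}{(2\pi(n+1))^{n/2}\,\Gamma(1+n/2)}\Big(1-\frac{\|v\|^2}{2n+2}\Big)_+^{n/2},
\]
which is familiar as a maximizer of R\'enyi entropy \cite{lyz}. Under $p$, the variable $\|v\|^2/(2n+2)$ has the beta law with parameters $n/2$ and $1+n/2$. Hence $\int\|v\|^2p=n$. Put $\beta=(p/\delta_n)^{2/n}$ and
\[
\gamma=\int\beta p=\beta(0)\,\frac{n+2}{2n+2}=\frac{C_n}8 .
\]
Since $D_{OPTA}\sim d^2/(8P\log P)$, we must show that $PD_n/d^2\to\gamma$.

\emph{Converse.} Apply Lemma \ref{conv} with $\ell=d'$, $\alpha=1$ and this $\beta$. Covering by large cubes shows that a ball $B$ contains at most $(\delta_n+\epsilon)\operatorname{vol}(B)+C_\epsilon$ points of a $1$-separated set. The superlevel sets of $f_\ell$ are balls, so
\[
\Lambda\le\delta_n+\epsilon+C_\epsilon f_\ell(0).
\]
As $f_\ell(0)\to0$, we get $\limsup\Lambda\le\delta_n$. Also $\delta_n\int\beta^{1+n/2}=\gamma$, and
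\[
\E\beta(V)\ge\beta(0)\Big(1-\frac{\E\|V\|^2}{2n+2}\Big)\ge\gamma .
\]
Thus (\ref{main}) gives $\liminf nPD/d^2\ge(n+2)\gamma-2\gamma=n\gamma$.

\emph{Achievability.} We color the source space so that each color looks like a dense packing, and assign one small channel cube to each color.

Fix $\epsilon\in(0,1)$. Repeat a nearly optimal configuration in a large cube, leaving a margin, and dilate it. This gives points $a_1,\dots,a_m$ of a torus $\R^n/N\mathbb Z^n$ whose periodic extension is $(1+3\epsilon)$-separated, with
\[
\nu\triangleq N^n/m\le(1+4\epsilon)^n/\delta_n .
\]
For a large integer $b$, divide the torus into cells of side $N/b$, indexed by their corners. Round each $a_i$ to the nearest corner. Divide each cell into $m^n$ cubes of side $\sigma=N/(bm)$, labeled by pairs $(i,j)$ with $1\le i\le m$ and $1\le j\le m^{n-1}$. Give cube $(i,j)$ of cell $t$ the color $(t-a_i,j)$, and extend the coloring periodically.

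There are $K=b^nm^{n-1}$ colors. They have equal volumes in the torus, and $K\sigma^n=\nu$. For large $b$, the centers of the cubes of any one color are $(1+2\epsilon)$-separated.

On the channel side, choose a density $\tilde p$, independent of $b$, that is constant on each of finitely many disjoint closed cubes and zero elsewhere, with
\[
\int\|v\|^2\tilde p<n,\qquad\int\tilde p^{\,1+2/n}\le(1+\epsilon)\int p^{1+2/n}.
\]
Inside each such cube, of mass $\mu$ say, place $K\mu+O(1)$ equal disjoint closed cubes in a regular array, using $K$ in total. As $b\to\infty$, these can fill all but a vanishing fraction of the volume. Their centers $z_k$ then have limiting distribution $\tilde p$, and their sides are $s_k=(1+o(1))(K\tilde p(z_k))^{-1/n}$. Fix $b$ so large that $\|v\|^2$ has mean less than $n$ under the equal mixture of the uniform laws on these cubes, and
\begin{equation}\label{avg}
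\frac1K\sum_k\Big(\frac\sigma{s_k}\Big)^2\le(1+\epsilon)\,\nu^{2/n}\!\int\tilde p^{\,1+2/n}\le(1+4\epsilon)^4\gamma .
\end{equation}

If $U=X/d$ lies in a cube of color $k$ with center $c$, the encoder sends
\[
g(X)=\sqrt P\,\big(z_k+s_k(U-c)/\sigma\big).
\]
As $d\to0$, the density of $U$ on the torus tends uniformly to a constant. So the power constraint eventually holds.

The decoder finds the point of the union of the channel cubes nearest to $\hat Y/\sqrt P$. This gives a color $\hat k$ and an estimate $\hat o$ of $U-c$. It then finds the center $\hat c$ of color $\hat k$ nearest to $S/L-\hat o$, and outputs $\hat X=d(\hat c+\hat o)$.

For a small constant $\zeta>0$, consider the event $\{\|Z\|\le\zeta\sqrt P,\ \|W\|\le(1+\epsilon)L/2\}$. On this event $\hat k=k$, since the channel cubes are a positive distance apart. Projection onto a cube is a contraction, so
\[
\|\hat o-(U-c)\|\le\frac{\sigma\|Z\|}{s_k\sqrt P}<\frac\epsilon2 ,
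\]
and therefore $\hat c=c$. The complementary event has probability $O(P^{-1-\epsilon})$. By periodicity, $\|\hat X-X\|/d\le O(1)+\|W\|/L$ always holds. By H\"older's inequality, the complementary event contributes $o(1/P)$ to $D/d^2$. Hence $\limsup PD/d^2$ is bounded by (\ref{avg}). Let $\epsilon\to0$.
\end{IEEEproof}

\begin{remark}
The density $\Delta_n$ is known for $n=1,2,3,8,24$; see \cite{hales,viaz,ckmrv} for the last three cases. The corresponding values of $C_n$ are approximately $0.608$, $0.490$, $0.431$, $0.252$ and $0.120$.
\end{remark}

\section{On the Structure of Optimal Mappings at Finite CSNR}

We return to $n=1$ and fix $0<\rho<1$. As in \cite{avrr}, consider the Lagrangian cost
\begin{equation}
J(g,h)=D+\lambda\,\E g(X)^2 .
\end{equation}
By (\ref{opta}), $g=0$ is the only optimal encoder if $\lambda\ge1-\rho^2$. The range of interest is $0<\lambda<1-\rho^2$.

The theorems below are stated in the original units. Everywhere else in this section we multiply $X$ by $\sqrt{1+q}$, which turns this range into $0<\lambda<1$. Put $\kappa=\rho^2$ and replace $S$ by $T=\E\{X|S\}$. Then
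\[
X\sim\mathcal N\Big(0,\frac1{1-\kappa}\Big),\quad T\sim\mathcal N\Big(0,\frac\kappa{1-\kappa}\Big),\quad
X|T\sim\mathcal N(T,1),\quad T|X\sim\mathcal N(\kappa X,\kappa).
\]

\subsection{Optimality Conditions}

Given $g$, the conditional density of $\hat Y$ and the optimal decoder are
\begin{equation}\label{dec}
p(y|\tau)=\int k(x)\,\mathrm dx,\qquad h(y,\tau)=\frac{\int x\,k(x)\,\mathrm dx}{p(y|\tau)},\qquad
k(x)=\frac1{2\pi}\exp\Big(-\frac{(x-\tau)^2+(y-g(x))^2}2\Big).
\end{equation}
Restricting the integral to a set on which $x$ and $g(x)$ are bounded shows that $p(y|\tau)\ge c\exp(-\tau^2-y^2)$ for some $c>0$. Jensen's inequality gives $\exp((h-\tau)^2/4)\le1/p(y|\tau)$. Hence
\begin{equation}\label{growth}
|h(y,\tau)|\le C(1+|y|+|\tau|).
\end{equation}
The same argument applies to randomized encoders.

With this decoder, the cost of sending $v$ when $X=x$ is
\begin{equation}
F(x,v)=\E\big(x-h(v+Z,\kappa x+\sqrt\kappa\,W)\big)^2+\lambda v^2 .
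\end{equation}
It is built from Gaussian convolutions of $h$ and $h^2$, so it is real analytic. Let $\lambda>0$. Since $F(x,0)=O(1+x^2)$, the minimizers of $F(x,\cdot)$ exist and are $O(1+|x|)$. The smallest one is a Borel function of $x$. It follows that an optimal encoder satisfies
\begin{equation}\label{best}
g(x)\in\arg\min_vF(x,v)\quad\text{and}\quad|g(x)|\le C(1+|x|)\qquad\text{for almost every }x.
\end{equation}

\subsection{Improving an Encoder in Its Tail}

For a slope $a\ge0$ and for $b\ge\kappa a$, define
\[
w(b)=\frac{\kappa+ab}{1+a^2},\qquad r(b)=\frac{b-\kappa a}{\sqrt{1+a^2}},\qquad c(b)=(1-w(b))^2+\lambda b^2 .
\]
Let $p_t=\mathbb P(t\le X\le t+1)$, so that $p_t=\exp(-(1-\kappa)t^2/2+o(t^2))$ as $t\to\infty$.

\begin{lemma}\label{tail}
Let $\lambda\ge0$. Let $g$ be essentially bounded on bounded sets, with $g(x)/x\to a$ as $x\to\infty$ and $g(x)/x\to a_-$ as $x\to-\infty$, where $|a_-|\le a<\infty$. Let $h$ be given by (\ref{dec}). As $t\to\infty$:
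\begin{enumerate}
\item If $(x,v)/t\to(1,b)$ with $b\ge\kappa a$, then $F(x,v)/t^2\to c(b)$.
\item Fix $b>b_*\triangleq\kappa a+(1-\kappa)\sqrt{1+a^2}$. Let $g_t$ equal $bt$ on $[t,t+1]$ and $g$ elsewhere. For some decoder $h_t$,
\begin{equation}\label{gain}
J(g_t,h_t)\le J(g,h)-\big(c(a)-\lambda b^2-o(1)\big)\,t^2p_t .
\end{equation}
\end{enumerate}
Both statements also hold if $g(x)=a_tx$, with slopes $a_t\to a$.
\end{lemma}

\begin{IEEEproof}
Let $(y,\tau)/t\to(b,\kappa)$ and substitute $x=tu$ in (\ref{dec}). The exponent is $-t^2/2$ times
\[
(u-\tau/t)^2+(y/t-g(tu)/t)^2 .
\]
This expression converges locally uniformly in $u$, apart from null sets, and its first term controls large $|u|$. For $u\ge0$ the limit is
\[
r(b)^2+(1+a^2)(u-w(b))^2 .
\]
For $u<0$ the limit is $4\kappa|u|$ plus the squared distance from $(\kappa,b)$ to $(|u|,a_-u)$. The first point lies on or above the line of slope $a$ through the origin, at distance $r(b)$ from it. The second lies on or below that line. So the limit exceeds $r(b)^2$ for $u<0$, and its unique minimizer is $w(b)$. Laplace's method gives
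\begin{equation}\label{lap}
h(y,\tau)/t\to w(b),\qquad t^{-2}\log p(y|\tau)\to-r(b)^2/2 .
\end{equation}
Statement 1) follows from (\ref{growth}) and dominated convergence.

For 2), let $B=\{|y-bt|\le\sqrt t,\ |\tau-\kappa t|\le\sqrt t\}$. Let $h_t$ equal $t$ on $B$ and $h$ elsewhere. If $x\in[t,t+1]$, the new observation falls in $B$ with probability tending to one. By (\ref{growth}), the conditional cost is then $(\lambda b^2+o(1))t^2$. By 1), it was $(c(a)+o(1))t^2$ before the change.

The total cost of all other source values increases by at most $\E\{(X-t)^2;(\hat Y,T)\in B\}$, computed with the old encoder. By (\ref{lap}),
\[
\mathbb P((\hat Y,T)\in B)=\exp\Big(-\frac{t^2}2\big(\kappa(1-\kappa)+r(b)^2+o(1)\big)\Big).
\]
The condition $b>b_*$ means $r(b)>1-\kappa$, so $\kappa(1-\kappa)+r(b)^2>1-\kappa$. By H\"older's inequality the increase is $o(p_t)$, which proves (\ref{gain}).

For $g(x)=a_tx$, the bound (\ref{growth}) is uniform in $t$ and the limit of the exponent is unchanged. The same proof applies.
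\end{IEEEproof}

\subsection{Suboptimality of Structured Mappings}

\begin{theorem}\label{finite}
Let $n=1$, $0<\rho<1$ and $0<\lambda<1-\rho^2$. The cost $J$ has a minimizer, whose encoder can be chosen real analytic outside a locally finite set. Every optimal encoder satisfies $|g(x)|\le C(1+|x|)$ almost everywhere. For no optimal encoder do both limits $\lim_{x\to\infty}g(x)/x$ and $\lim_{x\to-\infty}g(x)/x$ exist.
\end{theorem}

\begin{IEEEproof}
Take a minimizing sequence $g_j$, with optimal decoders $h_j$. The powers are bounded, so along a subsequence the laws $\pi_j$ of $(X,g_j(X))$ converge weakly to a law $\pi$. For fixed $(y,\tau)$ and $i=0,1,2$, the function
\[
(x,v)\mapsto x^i\exp\Big(-\frac{(\tau-\kappa x)^2}{2\kappa}-\frac{(y-v)^2}2\Big)
\]
is bounded and continuous. Hence $h_j$ converges pointwise to the conditional mean $h$ under $\pi$. The density of $(\hat Y,T)$ times the conditional variance of $X$ converges pointwise as well. Fatou's lemma and lower semicontinuity of the power give $\int F\,\mathrm d\pi\le\inf J$, with $F$ defined from $h$. So the smallest minimizer of $F(x,\cdot)$ is an optimal encoder.

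On a bounded interval, this encoder is defined by minimizing an analytic function over a compact interval. It is therefore globally subanalytic there. A globally subanalytic function of one variable is analytic outside a finite set \cite{vdm}. The growth bound is (\ref{best}).

Suppose that an optimal encoder has both limits. They are finite by (\ref{best}). Using the symmetries $g(x)\mapsto-g(x)$ and $g(x)\mapsto g(-x)$, we may assume the hypotheses of Lemma \ref{tail}. We claim that
\begin{equation}\label{strict}
\lambda b_*^2<c(a).
\end{equation}
If $a=0$, this reads $\lambda(1-\kappa)^2<(1-\kappa)^2$, which holds because $\lambda<1$ in the present units.

If $a>0$, then (\ref{best}) and part 1) of the lemma show that $a$ minimizes $c$ on $[\kappa a,\infty)$. Hence $c'(a)=0$, which gives
\begin{equation}\label{lam}
\lambda=\frac{1-\kappa}{(1+a^2)^2},\qquad c(a)=\lambda(a^2+1-\kappa).
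\end{equation}
By strict convexity of the square,
\[
b_*^2<\kappa a^2+(1-\kappa)(1+a^2)=a^2+1-\kappa ,
\]
which proves (\ref{strict}). With $b$ slightly above $b_*$ and $t$ large, (\ref{gain}) contradicts optimality.
\end{IEEEproof}

\begin{remark}
Theorem \ref{finite} excludes every encoder that is the sum of a linear function and a bounded one. This covers periodic mappings and the hybrid family $a_1x+a_2\langle x/a_3\rangle$ of \cite{ct,lk}. It also excludes encoders with finitely many polynomial pieces. In particular, the periodic encoder of Theorem \ref{high} is optimal in the limit but is never an exact minimizer of $J$.
\end{remark}

Finally, Lemma \ref{tail} has two consequences for the power constrained problem.

\begin{theorem}\label{low}
Fix $0<\rho<1$. For every $P>0$ we have $D_1(P,q)<D_{lin}$. As $P\to0$,
\begin{equation}
D_1(P,q)=(1-\rho^2)(1-P+o(P))=D_{OPTA}+o(P).
\end{equation}
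\end{theorem}

\begin{IEEEproof}
Let $a=\sqrt{(1-\kappa)P}$ and define $\lambda$ by (\ref{lam}). A linear encoder of slope $z$ has cost
\[
j(z)=\frac1{1+z^2}+\frac{\lambda z^2}{1-\kappa},
\]
and $j'(a)=0$. As above, there is $b>b_*$ with $\lambda b^2<c(a)$. Choose $a_t>0$ so that
\[
a_t^2\,\E\{X^2;X\notin[t,t+1]\}+b^2t^2p_t=P .
\]
Then $a_t-a=O(t^2p_t)$, so $j(a_t)=j(a)+o(t^2p_t)$. The modification of $a_tx$ in Lemma \ref{tail} has power exactly $P$. By (\ref{gain}), its cost is less than $j(a)$ for large $t$. Its distortion is therefore less than that of linear coding.

For the second claim, apply (\ref{gain}) with $g=0$, $\lambda=0$ and any $b>1-\kappa$. The resulting code has power $P=b^2t^2p_t$, which takes all small positive values as $t\to\infty$. Its distortion, in the present units, is at most
\[
1-\Big(\frac{(1-\kappa)^2}{b^2}-o(1)\Big)P .
\]
Let $b\downarrow1-\kappa$ and return to the original units. The matching lower bound is (\ref{opta}).
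\end{IEEEproof}

\section{Discussion and Future Work}

The structure question of \cite{avrr} has different answers at high and at finite CSNR. To leading order at high CSNR, a modulo operation followed by a compander is optimal when the period $d$ has a finite limit, and linear coding is optimal when $d\to\infty$. At finite CSNR, neither of these structures minimizes the Lagrangian cost exactly, nor does any mapping that differs from a linear one by a bounded function, unless the optimal power is zero. For fixed correlation, zero-delay coding extracts the full first-order benefit of the side information as $P\to0$, and none of it as $P\to\infty$.

Several problems remain. We have not identified the exact minimizer at finite CSNR, and the improvement in Lemma \ref{tail} may be very small. Theorem \ref{finite} covers the points of the distortion-power curve that have a supporting line, and we have not shown that this curve is convex. The error terms in Theorems \ref{high} and \ref{pack} vanish slowly, so a second-order term would be useful for design. Finally, for $n\ge2$ we have determined the leading term only when $d\to0$ or $d\to\infty$. Lemma \ref{conv} still applies in between, but Lemma \ref{sep} uses the order of the real line, and a replacement for it is needed.

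\end{document}
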